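# Global Optimization by One Minimum Cut for Submodular Markov Random Fields with Triplewise Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Markovian energies with finitely many, linearly ordered labels and with priors that involve at most three sites. We prove that such an energy can be represented by an s-t cut network on the level sets of the labels, with auxiliary nodes, if and only if it is submodular. This extends to triplewise priors the theorem known for pairwise priors, and extends to any number of labels the theorem known for cubic binary energies. The network has size linear in that of the tables defining the energy. It is built, and submodularity is tested, in a linear number of operations. The equivalence also holds under hard constraints that define a sublattice. Submodularity is then required only on the feasible images, and the construction takes polynomial time from a list of constraints on the level sets. The number of arcs is optimal in the worst case up to a constant factor, and three sites cannot be replaced by four.

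*Key words:* minimum cut, global optimization, submodular functions, higher order Markov Random Fields

## 1 Introduction

Minimum cuts are among the few tools that give a global minimizer of a Markovian energy with arbitrary data terms. For pairwise priors and linearly ordered labels their scope is understood. Darbon [9] shows that the level sets of the labels reduce the problem to one minimum cut exactly when the priors are submodular; see also [8,22]. Some natural priors are not pairwise, however. On a triangular mesh, for example, the gradient of an image is determined by three values. This paper settles the case of priors on three sites.

Let $\mathcal V$ be a finite set of sites and let $\mathcal L=\{l_0<\dots<l_{L-1}\}\subset\mathbb R$, with $L\ge2$. An image is an element $u$ of $\mathcal L^{\mathcal V}$. Given a set $\mathcal E$ of pairs and a set $\mathcal T$ of triples of distinct sites, we consider the energy

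$$E(u)=\sum_{p\in\mathcal V}f_p(u_p)+\sum_{(p,q)\in\mathcal E}g_{pq}(u_p,u_q)+\sum_{(p,q,r)\in\mathcal T}g_{pqr}(u_p,u_q,u_r).\tag{1}$$

All terms are real valued. Their tables contain

$$S=|\mathcal V|L+|\mathcal E|L^2+|\mathcal T|L^3$$

entries. We minimize $E$ over a nonempty *sublattice* $\mathcal D\subseteq\mathcal L^{\mathcal V}$, that is, a set closed under the componentwise maximum $\vee$ and minimum $\wedge$. The main case is $\mathcal D=\mathcal L^{\mathcal V}$. Other sublattices express hard constraints such as $u_p\le u_q$ or $|u_p-u_q|\le\delta$. A function $F$ is *submodular on* $\mathcal D$ if

$$F(u\vee u')+F(u\wedge u')\le F(u)+F(u')\qquad\text{for all }u,u'\in\mathcal D.\tag{2}$$

The contributions are the following.

- An energy (1) is representable on $\mathcal D$ by a cut network on its level sets, with auxiliary nodes allowed, if and only if it is submodular on $\mathcal D$ (Theorem 8). Only the sum has to be submodular, not each prior.
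- Without hard constraints, the network has $O(|\mathcal V|L+N)$ nodes and arcs, where $N=O(S)$ is the number of nonlinear monomials of $E$ in the level sets. It is built in $O(S)$ operations (Theorem 9). For pairwise energies it reduces to the network of [9].
- Some energies need $N$ arcs (Proposition 10). Moreover, all submodular functions on $\mathcal D$ are representable if and only if the partially ordered set underlying $\mathcal D$ has no four pairwise incomparable elements (Proposition 11). The negative half of this statement rests on the counterexample of Živný, Cohen and Jeavons [24].

As in [9], the size of the network is polynomial in $L$, not in $\log L$. Necessity refers to the level-set encoding for the given order of the labels.

Section 2 reviews earlier work. Section 3 rewrites the energy in terms of level sets. Section 4 constructs the network and shows where the method stops. Section 5 gives two priors to which it applies, and Section 6 concludes.

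## 2 Related Works

A *network* is a directed graph with a source, a sink and capacities in $[0,+\infty]$. We identify a cut with a binary vector $x$ on the nodes, equal to $1$ at the source and to $0$ at the sink. Its capacity is the sum of the capacities of the arcs $(v,v')$ with $x_v=1$ and $x_{v'}=0$. This is a submodular function of $x$.

### 2.1 Binary energies

The basic reduction is due to Hammer [12] and to Picard and Ratliff [18]. We use it in the following form.

**Proposition 1.** *Consider a quadratic polynomial in binary variables whose quadratic coefficients are nonpositive, and constraints of the forms $x_v\le x_{v'}$, $x_v=0$ and $x_v=1$. There is a network on these variables whose cut capacity equals the polynomial, up to an additive constant, when the constraints hold, and is infinite otherwise. It has one arc per quadratic term, one per constraint, and at most one more per variable.*

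**Proof.** For $a\ge0$, write $-ax_vx_{v'}=ax_v(1-x_{v'})-ax_v$. The first term is an arc from $v$ to $v'$. Up to a constant, each linear term is an arc to the sink or from the source. Each constraint is an arc of infinite capacity. □

Billionnet and Minoux [5] reduce every submodular cubic polynomial in binary variables to a minimum cut by adding auxiliary nodes; see also Kolmogorov and Zabih [16]. Special classes of higher degree are treated in [21,23,24,25]. Iwamasa [14] gives a general framework for such representations. The full class of submodular functions is out of reach from four variables on.

**Proposition 2** (Živný, Cohen and Jeavons [24]). *There is a submodular function $\theta:\{0,1\}^4\to\mathbb R$ that cannot be written as $\theta(x)=\min_wQ(x,w)$, where $w$ ranges over finitely many binary variables and $Q$ is a quadratic polynomial with nonpositive quadratic coefficients.*

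### 2.2 Energies with linearly ordered labels

Ishikawa [13] treats priors that are convex functions of a difference of labels. All pairwise submodular priors are covered by Cohen, Cooper, Jeavons and Krokhin [8], Schlesinger and Flach [22], and Darbon [9]. Ajanthan, Hartley and Salzmann [1] reduce the memory needed to solve the resulting flow problem.

For higher order priors, the closest works are those of Zalesky [23] and of Ramalingam, Kohli, Alahari and Torr [19]. They encode the labels by binary variables and identify special classes of energies that reduce to a minimum cut. In [20], representations of a given binary function are sought by linear programming, with a number of auxiliary nodes bounded by a Dedekind number. We know of no earlier proof that all submodular functions of three ordered labels are representable, even by networks of unrestricted size.

This statement does not follow by passing to level sets and then applying [5]. Take the submodular function $g(x,y,z)=\min(x+y+z,2)$ on $\{0,1,2\}^3$. Let $H$ be any cubic polynomial in the six binary variables that agrees with $g$ when $x_n=[x\ge n]$, $y_n=[y\ge n]$ and $z_n=[z\ge n]$ for $n=1,2$. At $x_2=y_2=0$, the mixed difference of $H$ in $x_1,y_1$ is an affine function $\varphi(z_1,z_2)$. The values of $g$ give $\varphi(0,0)=0$, $\varphi(1,0)=-1$ and $\varphi(1,1)=0$. Hence $\varphi(0,1)=1$, and $H$ is not submodular. The order of the level sets must therefore be used in the reduction itself.

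Another line of work minimizes sums of submodular terms without representing them by a network [2,3,15]. In particular, Axiotis et al. [3] solve a sequence of flow problems on approximating graphs. For terms on $3(L-1)$ binary variables, their bound includes $\widetilde O(L^4)$ calls to a minimization oracle per term. We obtain a single exact network with $O(L^3)$ arcs per term.

Two known ideas enter our construction. We separate from the cubic terms a pairwise part given by their worst mixed differences, as is done for binary labels in [5,16]. We also encode order constraints by infinite arcs, as in the closure problems of Rhys [21] and Picard [17]. That three chains might behave better than four was suggested by a fact from geometry: permutation arrays are realizable by flags in dimension three, but not in dimension four (see [4,10]). No result on flags is used below.

## 3 Development through Level Sets

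A *level* is a pair $e=(p,\lambda)$ with $p\in\mathcal V$ and $\lambda\in\mathcal L\setminus\{l_{L-1}\}$. As in [9], let $[u_p]_\lambda$ be $1$ if $u_p>\lambda$ and $0$ otherwise. The *level vector* of $u$ is the vector $b$ with $b_{(p,\lambda)}=[u_p]_\lambda$. A binary vector is the level vector of an image exactly when it is nonincreasing in $\lambda$ at every site. This correspondence is one-to-one and preserves $\vee$ and $\wedge$, so we identify images with their level vectors.

**Definition.** A function $F:\mathcal D\to\mathbb R$ is *representable* if there are a constant $\kappa$ and a network with the following properties. Its nodes are the source, the sink, the levels and some auxiliary nodes. Writing a cut as $(b,w)$, with $w$ indexed by the auxiliary nodes,

$$\kappa+\min_w\operatorname{cap}(b,w)=\begin{cases}F(b)&\text{if }b\in\mathcal D,\\+\infty&\text{otherwise.}\end{cases}$$

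A minimum cut of this network gives a global minimizer of $F$ on $\mathcal D$. Conversely, every global minimizer comes from a minimum cut.

We first describe $\mathcal D$. A *level constraint* is a condition $b_e\le b_{e'}$, $b_e=0$ or $b_e=1$. Discard the levels that are constant on $\mathcal D$, and identify two levels if they agree on $\mathcal D$. Let $P$ be the resulting set, partially ordered by

$$i\le j\iff b_i\ge b_j\ \text{ for all }b\in\mathcal D.$$

Let $\mathcal B(P)$ be the lattice of nonincreasing maps $P\to\{0,1\}$. These are the indicator vectors of the down-sets of $P$. When $\mathcal D=\mathcal L^{\mathcal V}$, the set $P$ is a disjoint union of chains, one for each site. The next statement is a form of Birkhoff's theorem [6].

**Proposition 3.** *Every nonempty sublattice $\mathcal D$ is defined by level constraints, and restriction to $P$ is a lattice isomorphism from $\mathcal D$ onto $\mathcal B(P)$.*

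**Proof.** Let $b$ satisfy all level constraints that are valid on $\mathcal D$. The least element $d^0$ of $\mathcal D$ satisfies $d^0\le b$. If $b_e=1$, some element of $\mathcal D$ has coordinate $1$ at $e$. Let $d^e$ be the least such element. Whenever $d^e_{e'}=1$, the constraint $b_e\le b_{e'}$ is valid on $\mathcal D$, so $d^e\le b$. Thus $b$ is the join of $d^0$ and of the $d^e$, and $b\in\mathcal D$.

Restriction to $P$ is injective and preserves $\vee$ and $\wedge$. An element of $\mathcal B(P)$, extended to all levels in the natural way, satisfies every valid level constraint. Hence restriction is onto. □

From now on, $\mathcal D$ is given by $K$ level constraints in addition to monotonicity in $\lambda$. The ordered set $P$ is obtained from them by reachability in the graph of implications. An *antichain* is a set of pairwise incomparable elements of $P$.

**Proposition 4.** *Every function $F:\mathcal D\to\mathbb R$ has a unique development*

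$$F(b)=\sum_{A\text{ antichain}}c_A\prod_{i\in A}b_i.$$

*For an energy (1), only antichains with at most three elements occur, and $O(S)$ coefficients are nonzero.*

**Proof.** Let $b^A$ be the indicator of the down-set generated by $A$. The map $A\mapsto b^A$ is a bijection from the antichains onto $\mathcal B(P)$. The monomial of $A$ is the indicator of $\{b:b\ge b^A\}$. These indicators form a triangular system, hence a basis.

For an energy (1), apply the identity

$$f(x)=f(l_0)+\sum_{n=0}^{L-2}\big(f(l_{n+1})-f(l_n)\big)[x]_{l_n}$$

to each argument of each term, as in [9]. This gives $O(S)$ monomials of degree at most three in $O(S)$ operations. On $\mathcal D$, substitute the constant levels and use $b_ib_j=b_j$ for $i\le j$. Each monomial then vanishes or becomes the monomial of one antichain. □

We say that $F$ is *cubic* if its development has the form

$$F(b)=c_\emptyset+\sum_ic_ib_i+\sum_{\{i,j\}}c_{ij}b_ib_j+\sum_{\{i,j,k\}}c_{ijk}b_ib_jb_k.\tag{3}$$

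Coefficients that do not correspond to an antichain of distinct elements are taken to be zero. Let $N$ be the number of nonzero coefficients of degree two or three, and $N_3$ the number of those of degree three. For incomparable $i,j$, put

$$m_{ij}=\max_{b\in\mathcal B(P)}\sum_kc_{ijk}b_k.\tag{4}$$

**Proposition 5.** *If a cubic function $F$ is submodular on $\mathcal D$, then*

$$c_{ij}+m_{ij}\le0\qquad\text{for all incomparable }i,j\in P.\tag{5}$$

**Proof.** Let $J$ be a down-set attaining the maximum in (4). Let $R$ be the set of elements incomparable with both $i$ and $j$. Only elements of $R$ contribute to (4).

Let $I$ be the down-set generated by $J\cap R$ and by the elements strictly below $i$ or strictly below $j$. Then $i,j\notin I$ and $I\cap R=J\cap R$. The sets $I\cup\{i\}$ and $I\cup\{j\}$ are down-sets. By (2) and (3),

$$0\ge F(I\cup\{i,j\})-F(I\cup\{i\})-F(I\cup\{j\})+F(I)=c_{ij}+\sum_{k\in I}c_{ijk}=c_{ij}+m_{ij}.\qquad\square$$

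## 4 Markovian Energies with Submodular Triplewise Priors

Condition (5) allows positive cubic coefficients to be compensated by negative ones at lower levels. The network must reproduce this compensation. To this end we attach to a monomial $b_ib_jb_k$ a node whose intended value is $(b_i\vee b_j)\wedge b_k$, and we join these nodes to one another by order constraints.

### 4.1 The cubic part

The first proposition keeps the number of order constraints linear. For a weight function $\mu$ and a set $U$, write $\mu(U)=\sum_{x\in U}\mu(x)$.

**Proposition 6.** *Let $W$ be a finite partially ordered set. Let $\mu:W\to\mathbb R$ have support $W'$ and satisfy $\mu(U)\ge0$ for every down-set $U$. There is a set of at most $|W'|$ pairs $x<y$ in $W'$, called links, such that $\mu(U)\ge0$ for every $U\subseteq W'$ satisfying*

$$y\in U\ \Rightarrow\ x\in U\qquad\text{for each link }x<y.$$

*The links can be found in polynomial time. If the elements below any given element of $W$ form a chain, it suffices to link each $y\in W'$ to the greatest element of $W'$ strictly below it, when there is one.*

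The proof is given in Appendix A.

Let $C:P^3\to\mathbb R$ be any array, with $n$ nonzero entries. With all maxima taken over $b\in\mathcal B(P)$, define

$$M_1(j,k)=\max_b\sum_iC(i,j,k)b_i,\qquad M_2(i,k)=\max_b\sum_jC(i,j,k)b_j,\qquad M_3(i,j)=\max_b\sum_kC(i,j,k)b_k.$$

With sums over ordered tuples, define

$$G(b)=\sum_{i,j,k}C(i,j,k)b_ib_jb_k-\sum_{j,k}M_1(j,k)b_jb_k-\sum_{i,k}M_2(i,k)b_ib_k-\sum_{i,j}M_3(i,j)b_ib_j.\tag{6}$$

We construct a network for $G$.

**Nodes.** Adjoin to $P$ a least element $\bot$ and a greatest element $\top$, and set $b_\bot=1$ and $b_\top=0$. For $i,j,k\in P$, give weights to four kinds of triples:

$$\begin{aligned}\mu(i,j,k)&=-C(i,j,k),&\mu(\top,j,k)&=\sum_{i'\in P}C(i',j,k)-M_1(j,k),\\ \mu(i,j,\bot)&=M_3(i,j),&\mu(i,\top,k)&=\sum_{j'\in P}C(i,j',k)-M_2(i,k).\end{aligned}\tag{7}$$

The auxiliary nodes are the triples of nonzero weight. They form a set $\Lambda$ with $|\Lambda|\le4n$.

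**Lines.** For fixed indices in $P$, consider the sets

$$\begin{aligned}X(j,k)&=\{(i,j,k):i\in P\cup\{\top\}\},\\ Y(i,k)&=\{(i,j,k):j\in P\cup\{\top\}\},\\ Z(i,j)&=\{(i,j,k):k\in P\cup\{\bot\}\}.\end{aligned}$$

We call them *lines*, and order each by its varying index. A line need not be a chain.

A nonempty down-set of $Z(i,j)$ has indices $\{\bot\}\cup J$, with $J$ a down-set of $P$. Its weight is

$$M_3(i,j)-\sum_{k\in J}C(i,j,k)\ge0.$$

A nonempty up-set of $X(j,k)$ has indices $\{\top\}\cup(P\setminus J)$, with $J$ a down-set of $P$. Its weight is

$$\sum_{i\in J}C(i,j,k)-M_1(j,k)\le0.$$

The same holds for up-sets of $Y(i,k)$.

Apply Proposition 6 to $\mu$ on each $Z$-line, and to $-\mu$ on each $X$-line and $Y$-line with the order reversed. We write every link as $\tau<\tau'$ in the original order of its line. Call a set $U$ of nodes of a line *closed downward* if $\tau'\in U$ implies $\tau\in U$ for every link of the line. Call it *closed upward* if $\tau\in U$ implies $\tau'\in U$. Then:

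- **(a)** a set closed downward in a $Z$-line has nonnegative weight;
- **(b)** a set closed upward in an $X$-line or a $Y$-line has nonpositive weight.

**Constraints.** Given $b\in\mathcal B(P)$, call $w\in\{0,1\}^\Lambda$ *admissible* if it satisfies the following inequalities, each imposed only when its triples belong to $\Lambda$:

$$w_{\tau'}\le w_\tau\quad\text{for every link }\tau<\tau',\tag{8}$$

$$w_{(i,j,k)}\le b_k\quad\text{for }i,j\in P\cup\{\top\},\ k\in P,\tag{9}$$

$$w_{(\top,j,k)}\le b_j,\qquad w_{(i,\top,k)}\le b_i,\tag{10}$$

$$b_i\le w_{(i,j,\bot)},\qquad b_j\le w_{(i,j,\bot)}.\tag{11}$$

Each node lies on at most three lines, so there are $O(n)$ inequalities.

**Proposition 7.** *For every $b\in\mathcal B(P)$,*

$$\min_{w\text{ admissible}}\ \sum_{\tau\in\Lambda}\mu(\tau)w_\tau=G(b)+\sum_{i,j}M_3(i,j)(b_i+b_j).\tag{12}$$

*The minimum is attained at $\omega_{(i,j,k)}=(b_i\vee b_j)\wedge b_k$.*

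**Proof.** The vector $\omega$ is nonincreasing in each index, so it satisfies (8). For $i,j,k\in P$ we have

$$\begin{aligned}\omega_{(i,j,k)}&=b_ib_k+b_jb_k-b_ib_jb_k,&\omega_{(\top,j,k)}&=b_jb_k,\\ \omega_{(i,j,\bot)}&=b_i+b_j-b_ib_j,&\omega_{(i,\top,k)}&=b_ib_k.\end{aligned}$$

Thus $\omega$ also satisfies (9)–(11). Multiply these four expressions by the weights (7) and sum. The terms $C(i,j,k)b_ib_k$ and $C(i,j,k)b_jb_k$ cancel, and the right-hand side of (12) remains.

Now let $w$ be admissible, and put

$$U^+=\{\tau\in\Lambda:w_\tau=1,\ \omega_\tau=0\},\qquad U^-=\{\tau\in\Lambda:w_\tau=0,\ \omega_\tau=1\}.$$

Then $\sum_\tau\mu(\tau)(w_\tau-\omega_\tau)=\mu(U^+)-\mu(U^-)$. It suffices to prove that $\mu(U^+)\ge0$ and $\mu(U^-)\le0$.

*The set $U^+$.* Let $(i,j,k)\in U^+$. We have $b_k=1$, either by (9) or because $k=\bot$. Since $\omega_{(i,j,k)}=0$, it follows that $b_i=b_j=0$. By (10), neither $i$ nor $j$ is $\top$.

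So $U^+$ is contained in the union of the pairwise disjoint lines $Z(i,j)$ with $b_i=b_j=0$. On such a line $\omega$ vanishes, so the part of $U^+$ in it is the set of nodes where $w=1$. This set is closed downward by (8). Property (a) gives $\mu(U^+)\ge0$.

*The set $U^-$.* Let $(i,j,k)\in U^-$. Then $b_k=1$ and $b_i\vee b_j=1$. By (11), $k\ne\bot$. Split $U^-$ into $U^-_1$, where $b_i=1$, and $U^-_0$, where $b_i=0$.

The set $U^-_1$ is contained in the union of the pairwise disjoint lines $Y(i,k)$ with $b_i=b_k=1$. On such a line $\omega$ equals $1$, so the part of $U^-_1$ in it is the set of nodes where $w=0$. This set is closed upward by (8). Property (b) gives $\mu(U^-_1)\le0$.

Every triple in $U^-_0$ has $b_j=1$. So $U^-_0$ is contained in the union of the pairwise disjoint lines $X(j,k)$ with $b_j=b_k=1$. On such a line $\omega$ equals $1$, so the part of $U^-_0$ in it is the set of nodes where both $w=0$ and $b_i=0$. The first condition is closed upward by (8). The second is closed upward because $b$ is nonincreasing. Their intersection is closed upward, and property (b) gives $\mu(U^-_0)\le0$. □

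### 4.2 The minimum cut

We can now prove the main result. By Proposition 4, it applies to every energy (1).

**Theorem 8.** *Let $\mathcal D\subseteq\mathcal L^{\mathcal V}$ be a nonempty sublattice given by $K$ level constraints, and let $F:\mathcal D\to\mathbb R$ be cubic. The following assertions are equivalent:*

1. *$F$ is submodular on $\mathcal D$;*
2. *the inequalities (5) hold;*
3. *$F$ is representable by a network with $O(N_3)$ auxiliary nodes and $O(|\mathcal V|L+K+N)$ arcs;*
4. *$F$ is representable.*

*Given the constraints and the development (3), one can test these assertions, and build the network when they hold, in polynomial time.*

**Proof.** *Case 1) ⇒ 2).* This is Proposition 5.

*Case 2) ⇒ 3).* Take $C(i,j,k)=c_{ijk}/6$, so that $n=6N_3$. Each of $M_1,M_2,M_3$ equals $m_{ij}/6$ at the ordered pairs $(i,j)$ and $(j,i)$ when $i,j$ are incomparable, and vanishes at all other pairs. Therefore

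$$G(b)=\sum_{\{i,j,k\}}c_{ijk}b_ib_jb_k-\sum_{\{i,j\}}m_{ij}b_ib_j.\tag{13}$$

Combining (3), (12) and (13) gives, for $b\in\mathcal B(P)$,

$$\begin{aligned}F(b)=\min_{w\text{ admissible}}\Big\{&c_\emptyset+\sum_ic_ib_i-\sum_{i,j}M_3(i,j)(b_i+b_j)\\ &+\sum_{\{i,j\}}(c_{ij}+m_{ij})b_ib_j+\sum_{\tau\in\Lambda}\mu(\tau)w_\tau\Big\}.\end{aligned}\tag{14}$$

The expression in braces is a quadratic polynomial in $(b,w)$. It has at most $3N$ quadratic terms, whose coefficients are nonpositive by (5).

Choose one level to stand for each element of $P$. Apply Proposition 1 to this polynomial, with the constraints (8)–(11), the monotonicity constraints and the $K$ constraints defining $\mathcal D$. The resulting network represents $F$ and has the stated size.

*Case 3) ⇒ 4).* This is immediate.

*Case 4) ⇒ 1).* Let $b,b'\in\mathcal D$, and let $w,w'$ be optimal auxiliary vectors for them. Since cut capacity is submodular,

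$$F(b\vee b')+F(b\wedge b')\le2\kappa+\operatorname{cap}(b\vee b',w\vee w')+\operatorname{cap}(b\wedge b',w\wedge w')\le F(b)+F(b').$$

Finally, each $m_{ij}$ is the value of a maximum weight closure problem, which is one minimum cut computation [17]. The links are given by Proposition 6. Hence the test and the construction take polynomial time. □

The theorem also covers priors that take the value $+\infty$, provided that $\mathcal D=\{E<+\infty\}$ is a nonempty sublattice. Indeed, replacing the infinite entries by $0$ does not change $E$ on $\mathcal D$. The running time statement still assumes that level constraints for $\mathcal D$ are given.

Without hard constraints, the construction needs only sorting and prefix sums.

**Theorem 9.** *Let $E$ be an energy (1) on $\mathcal D=\mathcal L^{\mathcal V}$, given by its tables. In $O(S)$ operations one can decide whether $E$ is submodular and, if it is, build a network that represents it. This network has $|\mathcal V|(L-1)$ level nodes, at most $4N_3$ auxiliary nodes and $O(|\mathcal V|L+N)$ arcs.*

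*If $E$ is submodular and the table entries are integers of absolute value $S^{O(1)}$, a global minimizer can be computed deterministically in time $S^{1+o(1)}$.*

**Proof.** Compute the development as in Proposition 4, merging equal monomials by radix sort. The set $P$ is a disjoint union of chains, and a down-set is an independent choice of a prefix in each chain. Hence

$$m_{ij}=\sum_r\ \max_{0\le h\le L-1}\ \sum_{h'<h}c_{i,j,(r,l_{h'})},\tag{15}$$

where $r$ ranges over the sites other than those of $i$ and $j$. After sorting the nonzero coefficients, one pass gives all nonzero $m_{ij}$ and tests (5).

Number the sites. Put $C(i,j,k)=c_{ijk}$ if the sites of $i,j,k$ are in increasing order, and $C(i,j,k)=0$ otherwise. Then $n=N_3$.

Suppose that the site of $i$ precedes that of $j$. The numbers $M_1(i,j)$, $M_2(i,j)$ and $M_3(i,j)$ are the parts of the sum (15) where $r$ lies before, between and after these two sites, respectively. They add up to $m_{ij}$. At all other ordered pairs they vanish. Thus (13) and (14) hold for this array $C$ as well.

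The last part of Proposition 6 applies to each $Z$-line, and to each $X$-line and $Y$-line with the order reversed. So the links are also obtained in one pass over the sorted coefficients. This proves the first statement.

For integer tables, all finite capacities are integers of size $S^{O(1)}$. Replace each infinite capacity by one plus the sum of the finite ones. A maximum flow in a directed graph with $m$ arcs and polynomially bounded integer capacities can be computed deterministically in time $m^{1+o(1)}$ [7]. Here $m=O(S)$. □

When $N_3=0$ there are no auxiliary nodes, and (5) reads $c_{ij}\le0$. We recover the condition and the network of [9]. When $L=2$, condition (5) reads $c_{ij}+\sum_k\max(c_{ijk},0)\le0$, and we recover the theorem of [5].

### 4.3 Limits of the approach

The number of arcs cannot be reduced by more than a constant factor in the worst case, whatever the pattern of monomials.

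**Proposition 10.** *Let $\mathcal D=\mathcal L^{\mathcal V}$, and let $\mathcal M$ be any set of $N\ge1$ antichains with two or three elements. There is a submodular energy with integer coefficients, whose monomials are exactly those of $\mathcal M$, such that every network representing it has at least $N$ arcs. In particular, some submodular priors on three sites need $(L-1)^3$ arcs.*

**Proof.** If all the coefficients $c_A$, $A\in\mathcal M$, are negative, then (5) holds and the energy is submodular.

Up to isolated auxiliary nodes and renaming, there are finitely many directed graphs with fewer than $N$ arcs. For each of them, there are finitely many ways to choose which arcs are infinite and to choose an optimal auxiliary vector for every image. Fix these choices. The values of the represented function are then linear in the finite capacities, up to the constant $\kappa$. So is the vector $(c_A)_{A\in\mathcal M}$, which does not depend on $\kappa$. This vector therefore lies in a proper subspace of $\mathbb R^N$ determined by the choices.

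Finitely many proper subspaces do not cover the vectors with negative integer coordinates. Any vector that they miss gives the required energy. □

We can also determine the domains on which submodularity alone guarantees a representation, with no assumption on the form of the function.

**Proposition 11.** *Let $\mathcal D$ be a nonempty sublattice. Every submodular function $\mathcal D\to\mathbb R$ is representable if and only if $P$ has no antichain with four elements.*

**Proof.** If there is no such antichain, every function on $\mathcal D$ is cubic by Proposition 4, and Theorem 8 applies.

Otherwise, let $\{i_1,\dots,i_4\}$ be an antichain, and put $F(b)=\theta(b_{i_1},\dots,b_{i_4})$, with $\theta$ as in Proposition 2. This function is submodular. Suppose that a network represents it.

For $j\in P$ outside the antichain, fix $b_j=1$ if $j$ lies below one of $i_1,\dots,i_4$, and $b_j=0$ otherwise. All sixteen choices of the four remaining values give elements of $\mathcal B(P)$. Merge the levels that are fixed or constant with the source or the sink, according to their values. Merge the levels within each of the four remaining classes. Finally, replace the infinite capacities by a sufficiently large finite number.

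The cut capacity is now a quadratic polynomial with nonpositive quadratic coefficients. Its minimum over the auxiliary nodes is $\theta$, up to a constant. This contradicts Proposition 2. □

Consider in particular a neighbourhood graph on $\mathcal V$, and the energies on $\mathcal L^{\mathcal V}$ that are sums of terms on its complete subgraphs. All submodular energies of this kind are representable if and only if the graph has no four mutually adjacent sites. One direction is Theorem 8. For the other, apply $\theta$ to one level at each of four such sites, as in the proof above.

## 5 Examples

We give two isotropic priors covered by the results. No numerical experiments are reported.

Let the sites be the vertices of a mesh of equilateral triangles with unit sides. On a triangle with values $x,y,z$, the affine interpolant satisfies $|\nabla u|^2=\frac23Q$, where

$$Q=(x-y)^2+(y-z)^2+(z-x)^2.$$

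Let $\bar x,\bar y,\bar z$ be the deviations of $x,y,z$ from their mean. Then $Q=6(\bar x^2+\bar x\bar y+\bar y^2)$, $\partial_xQ=6\bar x$ and $\partial_x\partial_yQ=-2$. For a smooth function $h$, this gives

$$\partial_x\partial_y\,h(Q)=36\,\bar x\bar y\,h''(Q)-2h'(Q),\qquad\partial_x\partial_y\partial_z\,h(Q)=216\,\bar x\bar y\bar z\,h'''(Q).\tag{16}$$

We use a standard criterion. A smooth function whose mixed second derivatives are nonpositive on a convex sublattice of $\mathbb R^3$ is submodular there. To see this, integrate over the parallelogram with vertices $v\wedge v'$, $v$, $v\vee v'$ and $v'$. Its two side vectors are nonnegative and have disjoint supports.

### 5.1 Powers of the gradient

The prior $Q^{\sigma/2}$ is proportional to the integral of $|\nabla u|^\sigma$ over the triangle. It is submodular for $4/3\le\sigma\le4$.

Indeed, take $h(Q)=(Q+\varepsilon)^{\sigma/2}$ with $\varepsilon>0$. We have $-6Q\le36\bar x\bar y\le2Q$ and $-\frac13\le\frac\sigma2-1\le1$. Hence

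$$\partial_x\partial_y\,h(Q)=h'(Q)\left[\Big(\frac\sigma2-1\Big)\frac{36\bar x\bar y}{Q+\varepsilon}-2\right]\le0.$$

The other two mixed derivatives are nonpositive by symmetry, and we let $\varepsilon\to0$.

By Theorem 9, one minimum cut minimizes any positive multiple of this prior plus arbitrary data terms, for any finite set of real labels. For $\sigma\notin\{2,4\}$, the third derivative in (16) takes both signs. The prior is then not a sum of pairwise functions on $\mathbb R^3$.

### 5.2 Surface area with bounded slope

The area of the graph of $u$ over a triangle is proportional to $h(Q)=\sqrt{Q+3/2}$. Since $Q+9\bar x\bar y=3(x-z)(y-z)$, formula (16) shows that $\partial_x\partial_yh(Q)\le0$ exactly when

$$(x-z)(y-z)\ge-\tfrac12.$$

So this prior is not submodular on $\mathbb R^3$. The inequality does hold whenever $|x-y|\le\sqrt2$, because $(x-z)(y-z)\ge-(x-y)^2/4$.

Impose $|u_p-u_q|\le\sqrt2$ for all adjacent sites. These conditions define a nonempty sublattice, described by at most $2(L-1)$ level constraints per edge, and the area is submodular on it. By Theorem 8, one minimum cut minimizes the area plus arbitrary data terms under this slope bound.

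## 6 Conclusion

For linearly ordered labels and priors on at most three sites, submodularity is exactly the condition under which an energy can be represented by a cut network on its level sets. The network has linear size, and the result persists under hard constraints that define a sublattice. With priors on four sites, submodularity no longer suffices.

Two questions remain. Our lower bound concerns arcs, and we do not know whether $O(L^2)$ auxiliary nodes per triple would always be enough. We also do not know which submodular functions of four ordered labels are representable when $L>2$.

## A Proof of Proposition 6

Give each $x$ with $\mu(x)>0$ the supply $\mu(x)$, and each $y$ with $\mu(y)<0$ the demand $-\mu(y)$. Allow $x$ to serve $y$ when $x<y$. By the supply-demand theorem [11], all demands can be met without exceeding the supplies if and only if every set of demand nodes has total demand at most the total supply of its neighbours.

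Let $T$ be a set of demand nodes, and let $U$ be the down-set that it generates. The positive elements of $U$ are exactly the neighbours of $T$, and the negative elements of $U$ include $T$. So $\mu(U)\ge0$ gives the required inequality. A feasible shipment therefore exists, and it is found by a maximum flow computation.

Suppose that the pairs carrying a positive amount contain a cycle. This cycle is even. Alternately increase and decrease the amounts along it until one of them vanishes. The total at each node is unchanged. Repeating this step leaves a forest, which has at most $|W'|$ edges. Take these edges as the links.

If $U\subseteq W'$ satisfies the condition in the proposition, every demand in $U$ is served entirely by supplies in $U$. Hence $\mu(U)\ge0$.

For the last statement, a set that satisfies the condition for the indicated links is a down-set of $W'$. The down-set that it generates in $W$ adds only elements of weight zero. Its weight is therefore nonnegative. □
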